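# THE COUPLING IS THE EXPONENT: SHARP GLOBAL RATES FOR OPTIMIZATION ACROSS PARAMETER GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a minimum, the speed of group-wise optimization is set by the normalized coupling strength ρ, and the condition number κ plays no role. We determine how much of this picture holds globally for smooth, strongly convex objectives whose coupling is at most ρ at every point. The condition number returns, with an exponent set by the coupling. For two groups, exact alternating minimization halves the optimality gap in $O(\kappa^{\rho})$ steps. A joint search over three directions in the other group reduces this to $O(\kappa^{\rho/(1+\rho)})$. For every ρ < 1, these exponents improve on those of the known bounds $O(\kappa)$ and $O(\sqrt\kappa)$. Both exponents are sharp. The second is optimal among alternating methods that search the span of all past displacements and gradients. In particular, arbitrarily weak coupling does not give these methods a κ-free rate. The upper bounds extend to any fixed number of groups with an arbitrarily small loss in the exponents. The proofs rest on a wave inequality that bounded coupling imposes in logarithmic coordinates.

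## 1 INTRODUCTION

The parameters of a multi-task or mixture-of-experts model fall into groups, such as backbones, heads, experts and routers. Structured optimizers devote most of their effort to the geometry inside these groups. This raises two questions. How much difficulty remains if each group can be optimized perfectly? How much of it can be removed by coordinating the groups along a few directions?

Anonymous (2027) approach these questions through the normalized coupling strength $\rho=\|H_{11}^{-1/2}H_{12}H_{22}^{-1/2}\|_2$ of the Hessian. They show that ρ is the local contraction factor of block-diagonal preconditioning, and that an accurate model of $H_{12}$ lowers this factor. Their optimizer, CoPEN, couples the groups through three directions per group. The guarantee, however, holds in an unspecified neighborhood of the minimum. It also requires approximating the normalized cross-group block in spectral norm, which three directions generally cannot do.

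We answer both questions globally for convex objectives, assuming the same coupling bound at every point. The difficulty is that the normalizing blocks $H_{11}$ and $H_{22}$ change from point to point. In general there is no fixed metric in which to run a contraction argument, and our lower bounds show that the local rates fail globally.

Table 1: **Steps needed to halve the optimality gap with two groups.** Constants may depend on ρ.

| Method | Known bound | This paper | Lower bound |
|---|---|---|---|
| Alternating minimization | $O(\kappa)$ | $O(\kappa^{\rho})$ | $\kappa^{\rho-o(1)}$ |
| With a low-dimensional joint search | $O(\sqrt\kappa)$ | $O(\kappa^{\rho/(1+\rho)})$ | $\kappa^{\rho/(1+\rho)-o(1)}$ |

The paper makes three contributions:

- **The global meaning of coupling.** The coupling strength is exactly the exponent of κ in the worst-case complexity of alternating minimization. Without strong convexity, the rate is $O(t^{-1/\rho})$.
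- **A polynomial gain from three directions.** A small joint search attains the exponent ρ/(1+ρ), and the rate $O(t^{-1-1/\rho})$ without strong convexity. Keeping all past directions does not improve this exponent. Keeping only past displacements does not improve on the exponent ρ.
- **General partitions.** The same upper exponents hold, up to an arbitrarily small loss, for any fixed number of groups.

## 2 Related work

**Cross-group curvature.** For quadratics, ρ is the strengthened Cauchy–Schwarz constant of multilevel methods (Eijkhout & Vassilevski, 1991). It determines the rates of two-block relaxation and its acceleration (Young, 1954). In deep learning, two-level K-FAC (Tselepidis et al., 2020) and CoPEN (Anonymous, 2027) add small cross-group corrections to block preconditioners. Zhu et al. (2026) use cross-curvature to compare simultaneous and sequential updates at small step sizes. We take the coupling measure and the idea of a three-direction basis per group from CoPEN.

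**Global rates for block minimization.** Alternating minimization has rate $O(1/t)$ on smooth convex objectives, and complexity $O(\kappa\log(1/\epsilon))$ under strong convexity (Beck & Tetruashvili, 2013; Beck, 2015). Both (2019) extends the analysis to Banach spaces, and Kamri et al. (2025) study its worst-case constants. Accelerated variants attain $O(1/t^2)$ and $O(\sqrt\kappa\log(1/\epsilon))$ (Diakonikolas & Orecchia, 2018; Guminov et al., 2019; Tupitsa et al., 2019). Several of these bounds need the smoothness constant of only one block, a refinement separate from the one studied here.

Other rates use cross-smoothness constants in fixed metrics (Caprio et al., 2026), or comparison with a fixed reference function (Bauschke et al., 2017). Our coupling assumption compares the Hessian only with its own diagonal blocks at the same point. We know of no earlier global bound whose exponent depends on this quantity.

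**Techniques.** Searching along the total displacement and the sum of past gradients is Nemirovski's (1982) device, also used in SESOP (Narkiss & Zibulevsky, 2005). Our lower bound follows the tradition of chain constructions (Nesterov, 2004; Carmon et al., 2020) and of smoothing by infimal convolution (Guzmán & Nemirovski, 2015). The coupling condition resembles ρ-concavity in Gaussian noise stability (Ledoux, 2014; Mossel & Neeman, 2015). There the off-diagonal Hessian entry is multiplied by ρ. Here it is divided by ρ, which makes the associated operator hyperbolic.

## 3 Problem Definition

### 3.1 Objectives with bounded coupling

The parameter space is an orthogonal sum $X_1\oplus\dots\oplus X_B$ of Euclidean spaces, one per group. We write $u^i$ for the projection of $u$ onto $X_i$. The objective $f$ is convex with $L$-Lipschitz gradient, so its Hessian $H(\theta)$ exists almost everywhere. Let $D(\theta)$ be the block-diagonal part of $H(\theta)$.

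For $0<\rho<1$, we say that $f$ has *coupling at most ρ* if

$$H(\theta)\succeq(1-\rho)D(\theta)\quad\text{for almost every }\theta. \tag{1}$$

For $B=2$ and $D\succ0$, this says exactly that $\|H_{11}^{-1/2}H_{12}H_{22}^{-1/2}\|_2\le\rho$. The two-group case covers shared parameters together with any number of stacked task heads.

Let $\mathcal F(\rho,\kappa)$ be the class of such objectives that are μ-strongly convex with $L/\mu\le\kappa$. Every smooth, strongly convex objective belongs to this class for some ρ < 1.

Coupling can stay bounded while κ grows. For $1<p<2$ and $c_k>0$, consider

$$\sum_k\big(c_k+\|A_k\theta^1-a_k\|^2+\|A'_k\theta^2-a'_k\|^2\big)^{p/2}+\tfrac\mu2\|\theta\|^2 .$$

By Lemma A.1, its coupling is at most $(2-p)/p$, whatever the matrices. For $p=3/2$, the two exponents in Table 1 are 1/3 and 1/4.

### 3.2 Alternating span methods

Let $\theta_*$ be a minimizer, and write $g_t=\nabla f(\theta_t)$ and $e_t=f(\theta_t)-f(\theta_*)$. For $B=2$, group 1 is *active* at odd steps and group 2 at even steps. The other group is *passive*. An *alternating span method* computes

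$$\theta_t\in\arg\min\{f(\theta):\theta\in\theta_{t-1}+X_{\rm active}+U_t\}. \tag{2}$$

Here $U_t$ is any subspace of the span of the passive components of $\theta_s-\theta_0$ and $g_s$ for $s<t$. It may be chosen with full knowledge of $f$.

The method is *displacement-only* if $U_t$ lies in the span of the passive components of the $\theta_s-\theta_0$ alone. *Alternating minimization* is the case $U_t=\{0\}$.

When strong convexity is not assumed, $R$ denotes a bound on $\|\theta-\theta_*\|$ over the initial sublevel set.

## 4 How Coupling Determines the Global Rate

### 4.1 How fast is within-group optimization on its own?

**Theorem 1 (Global rate of alternating minimization).** *Let $B=2$ and $f\in\mathcal F(\rho,\kappa)$. From any starting point, alternating minimization satisfies*

$$e_n\le e_0/2\qquad\text{for all } n\ge 400\,\kappa^{\rho}/\rho .$$

*Without strong convexity, $e_t\le C_\rho LR^2\,t^{-1/\rho}$.*

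The exponent comes from a two-dimensional question. Move the two groups fractions $x$ and $y$ of the way to the minimizer, and let $F(x,y)$ be the decrease in loss. Alternating minimization stalls when $F$ is small along both axes but large at $(1,1)$. The model case is

$$F(x,y)=(xy)^{\gamma/2},\qquad \gamma=\frac{2\rho}{1+\rho}, \tag{3}$$

for which $-F$ has coupling exactly ρ on the positive quadrant. In logarithmic coordinates, Eq. (1) yields a wave inequality. Its comparison principle shows that a stalled $F$ cannot grow with a larger exponent than Eq. (3). Appendix A.2 contains the proof.

### 4.2 How much can a joint search gain?

**Theorem 2 (Lower bounds).** *Let $B=2$, $0<\rho<1$ and $\delta>0$. For every sufficiently large κ there are $f_1,f_2\in\mathcal F(\rho,\kappa)$ such that, from $\theta_0=0$:*

*(a) every displacement-only method has $e_t>e_0/2$ on $f_1$ for all $t\le\kappa^{\rho-\delta}$;*

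*(b) every alternating span method has $e_t>e_0/2$ on $f_2$ for all $t\le\kappa^{\rho/(1+\rho)-\delta}$.*

Part (a) shows that the exponent in Theorem 1 is sharp. It also shows that any improvement within Eq. (2) must use gradient directions.

On these instances $R^2=2e_0/\mu$ is a valid radius, so $e_t>LR^2/(4\kappa)$. The exponents $1/\rho$ and $1+1/\rho$ therefore cannot be improved in dimension-free sublinear bounds either.

Both instances come from one chain of terms that are homogeneous of degree slightly below γ, smoothed in two different norms. The construction is in Appendix A.3.

## 5 Coupled Subspace Minimization

The following method attains the exponent of Theorem 2(b).

**Algorithm 1** One epoch of coupled subspace minimization

> **Require:** starting point $\theta_0$ and epoch length $n$, a multiple of $B$. Set $G_0=0$.
>
> For $t=1,\dots,n$:
> 1. Let $b=B\lfloor (t-1)/B\rfloor$ mark the start of the current sweep. The active group is $i=t-b$.
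> 2. For each $j\ne i$, set $Q^j=\mathrm{span}\{(\theta_{t-1}-\theta_0)^j,\ (\theta_{t-1}-\theta_b)^j,\ G_{t-1}^j\}$.
> 3. Let $\theta_t$ minimize $f$ over $\theta_{t-1}+X_i+\sum_{j\ne i}Q^j$.
> 4. Set $G_t=G_{t-1}+g_t$.
>
> **return** $\theta_n$

For $B=2$, repeated epochs form an alternating span method.

**Theorem 3 (Global rate with a joint search).** *Let $B=2$ and $f\in\mathcal F(\rho,\kappa)$. From any starting point, Algorithm 1 satisfies*

$$e_n\le e_0/2\qquad\text{whenever } n\ge16\,\kappa^{\rho/(1+\rho)}/\rho .$$

*Without strong convexity, epochs of lengths $2,4,8,\dots$ give $e_t\le C_\rho LR^2\,t^{-1-1/\rho}$.*

**Cost of a step.** Line 3 is more expensive than a step of alternating minimization, but a logarithmic overhead suffices. Given μ and $L$, it can be replaced by $O(\log(n\kappa))$ ordinary within-group minimizations, at the price of doubling $n$ (Proposition A.1). The polynomial separation from alternating minimization therefore also holds when the two methods are charged for the same operations.

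**More than two groups.** Expert–router partitions have $B>2$. As the within-group baseline we use *greedy block minimization*, which tries all $B$ within-group minimizations and keeps the best.

**Theorem 4 (General partitions).** *For every $B\ge2$, $0<\rho<1$ and $\delta>0$ there is $C=C(B,\rho,\delta)$ with the following property. On every $f\in\mathcal F(\rho,\kappa)$, greedy block minimization halves the gap within $C\kappa^{\rho+\delta}$ steps, and Algorithm 1 halves it within $C\kappa^{\rho/(1+\rho)+\delta}$ steps.*

Theorem 3 is proved in Appendix A.2 and Theorem 4 in Appendix A.4. None of the constants depends on the dimensions of the groups.

## 6 Conclusion

The coupling strength that gives a contraction factor locally gives an exponent globally. Exact within-group optimization leaves a factor $\kappa^\rho$, and three joint directions per group reduce it to $\kappa^{\rho/(1+\rho)}$.

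These results concern deterministic convex optimization with exact within-group solves. They are not guarantees for CoPEN's stochastic implementation. The lower bounds cover the methods of Eq. (2). Whether a method with unrestricted queries can beat the exponent ρ/(1+ρ) remains open.

## A PROOFS

### A.1 Notation and closure properties

Throughout, $\gamma=2\rho/(1+\rho)$ and $H[u]=\langle u,Hu\rangle$. We put

$$J_t=\langle g_t,\theta_t-\theta_*\rangle ,$$

so that $J_t\ge e_t$ by convexity. All methods considered are descent methods. Under strong convexity we may therefore take $R^2=2e_0/\mu$.

We use two standard consequences of smoothness (Nesterov, 2004, Theorem 2.1.5).

- **(S1)** Minimizing over group $i$ from θ lowers $f$ by at least $\|\nabla f(\theta)^i\|^2/(2L)$.
- **(S2)** If $\theta'$ minimizes $f$ on an affine set containing θ, then $\|\nabla f(\theta)-\nabla f(\theta')\|^2\le2L(f(\theta)-f(\theta'))$.

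For a nonsmooth convex function, Eq. (1) is understood in the sense of distributions.

**Lemma A.1 (Closure properties).**

*(i) Among convex functions, coupling at most ρ is preserved by sums, mollification, finite pointwise limits on open convex sets, and affine substitutions acting separately on each group. Every group-separable convex function has this property.*

*(ii) Let $B=2$. Suppose $aP\preceq H\preceq a'P$ for some block-diagonal $P\succeq0$, where $0<a\le a'$ and $a'/a\le(1+\rho)/(1-\rho)$. Then $H\succeq(1-\rho)D$.*

*(iii) Let $\Psi(\theta,w)$ be convex and $C^2$ on an open convex set, with coupling at most ρ for the groups $(\theta^i,w^i)$. Suppose $\nabla^2_{ww}\Psi\succ0$ and the minimum over $w$ is attained for each θ. Then $\min_w\Psi(\theta,w)$ has coupling at most ρ.*

*Proof.* (i) Eq. (1) is linear in $f$ and invariant under translation. Pointwise convergence of finite convex functions is locally uniform, so it preserves distributional inequalities. For substitutions, mollify and apply the chain rule. A separable function has $H=D\succeq0$.

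(ii) Let $\bar u=u^1-u^2$. Since $P[\bar u]=P[u]$,

$$2D[u]=H[u]+H[\bar u]\le(1+a'/a)H[u]\le 2H[u]/(1-\rho).$$

(iii) By the implicit function theorem, the minimum is $C^2$ with Hessian $H'[u]=\min_vH[(u,v)]$, where $H=\nabla^2\Psi$. Hence

$$H'[u]\ge(1-\rho)\sum_i\min_{v^i}H[(u^i,v^i)]\ge(1-\rho)\sum_iH'[u^i].\qquad\square$$

For a base point θ, define its *decrease function* on $\mathbb R^B$ by

$$F_\theta(s)=f(\theta)-f\Big(\theta+\sum_is_i(\theta_*-\theta)^i\Big). \tag{4}$$

It is concave and vanishes at 0. Its maximum is $F_\theta(1,\dots,1)=f(\theta)-f(\theta_*)$. By Lemma A.1(i), $-F_\theta$ has coupling at most ρ.

### A.2 Proofs of Theorems 1 and 3

#### A.2.1 Comparison lemma

**Lemma A.2 (Growth after a stall).** *Let $F:\mathbb R^2\to\mathbb R$ be concave with $F(0,0)=0$, and let $-F$ have coupling at most ρ. Suppose that*

$$F(x,y)\le\Delta+\min(J'x,J''y)\qquad\text{for all }x,y\ge0,$$

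*where $\Delta,J',J''\ge0$. Then for every $0<\varepsilon\le1$,*

$$F(1,1)\le\gamma^{-1}\varepsilon^{-\gamma}\Lambda,\qquad \Lambda=\Delta+\varepsilon\sqrt{J'J''}.$$

*Proof.* The hypothesis gives $F\le\Lambda$ on the hyperbola $xy=\varepsilon^2$, $x,y>0$. We use this only on a compact arc. By mollifying, subtracting the value at the origin and passing to the limit, we may assume that $F$ is smooth.

*Step 1: The wave inequality.* Eq. (1) gives $2xyF_{xy}\le-\rho(x^2F_{xx}+y^2F_{yy})$. Substitute $x=e^{r+w}$ and $y=e^{r-w}$. Then

$$F_{rr}-F_r=x^2F_{xx}+2xyF_{xy}+y^2F_{yy},\qquad F_{ww}-F_r=x^2F_{xx}-2xyF_{xy}+y^2F_{yy}.$$

Thus $(1+\rho)(F_{rr}-F_r)\le(1-\rho)(F_{ww}-F_r)$. With $c=\sqrt{1-\gamma}$, this reads

$$F_{rr}-\gamma F_r-c^2F_{ww}\le0. \tag{5}$$

*Step 2: Initial data.* The hyperbola is the line $r=r_0:=\log\varepsilon$. Concavity and $F(0,0)=0$ give $F_r=xF_x+yF_y\le F$. The function

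$$h(r)=\Lambda+\Lambda\,(e^{\gamma(r-r_0)}-1)/\gamma$$

satisfies Eq. (5) with equality, and $h(r_0)=h'(r_0)=\Lambda$. Hence $U=F-h$ satisfies Eq. (5), with $U_r\le U\le0$ at $r=r_0$.

Put $W=e^{-\gamma r/2}U$. Then

$$W_{rr}-c^2W_{ww}\le\tfrac{\gamma^2}{4}W .$$

At $r=r_0$ we have $W\le0$ and $W_r=e^{-\gamma r/2}(U_r-\gamma U/2)\le(1-\gamma/2)W\le0$.

*Step 3: Comparison.* D'Alembert's formula now gives

$$W(r,w)\le\frac{\gamma^2}{8c}\int_{r_0}^r\int_{|w'-w|\le c(r-r')}W(r',w')\,dw'\,dr' .$$

For $r_0\le r\le0$, let $m(r)$ be the maximum of $\max(W(r,w),0)$ over $|w|\le c|r|$. Then $m(r)\le\frac{\gamma^2|r_0|}{4}\int_{r_0}^rm$, so $m=0$ by Gronwall's inequality. At $r=w=0$ this gives $F(1,1)\le h(0)\le\Lambda\varepsilon^{-\gamma}/\gamma$. □

#### A.2.2 Convergence rates

*Proof of Theorems 1 and 3.* Steps 1 and 2 apply to every method of the form (2). Put $\Delta_t=e_t-e_{t+1}$.

*Step 1: One step.* Let $t\ge1$. The gradients $g_t$ and $g_{t+1}$ are supported on opposite groups, say groups 1 and 2 respectively. Also $g_{t+1}\perp\theta_{t+1}-\theta_t$. The tangent planes of $f$ at $\theta_t$ and $\theta_{t+1}$ therefore give

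$$F_{\theta_t}(x,y)\le J_tx,\qquad F_{\theta_t}(x,y)\le\Delta_t+J_{t+1}y .$$

With $J=\sqrt{J_tJ_{t+1}}\ge e_{t+1}$, we claim that

$$e_{t+1}\le(2/\gamma)\,\Delta_t^{1-\gamma}J^\gamma . \tag{6}$$

If $0<\Delta_t\le J$, apply Lemma A.2 with $\varepsilon=\Delta_t/J$ and use $e_{t+1}\le e_t$. If $\Delta_t=0$, let $\varepsilon\to0$ in that lemma. If $\Delta_t>J$, then $e_{t+1}\le J\le\Delta_t^{1-\gamma}J^\gamma$.

*Step 2: Summation.* Sum Eq. (6) over $1\le t<n$. Hölder's inequality and $J\le(J_t+J_{t+1})/2$ yield

$$(n-1)e_n\le(2/\gamma)\,e_0^{1-\gamma}S^\gamma,\qquad S=\sum_{t=1}^nJ_t . \tag{7}$$

By (S1), $\|g_t\|^2\le2L\Delta_t$ for $1\le t<n$, and $\|g_n\|^2\le2Le_n$. Thus $\sum_{t=1}^n\|g_t\|^2\le2Le_0$.

*Step 3: Alternating minimization.* Cauchy–Schwarz gives $S\le R\sqrt{2Lne_0}\le2e_0\sqrt{\kappa n}$. For $n\ge2$, Eq. (7) becomes

$$e_n/e_0\le(8/\gamma)\,(\kappa^\rho/n)^{1/(1+\rho)} . \tag{8}$$

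Since $\gamma\ge\rho$, we have $(16/\gamma)^{1+\rho}\le256\rho^{-\rho}/\rho\le400/\rho$. This proves the first claim of Theorem 1.

*Step 4: Algorithm 1.* The search set at step $t$ contains $\theta_0$, and its direction space contains $G_{t-1}$. Hence $g_t\perp\theta_t-\theta_0$ and $g_t\perp G_{t-1}$. It follows that

$$S=\langle G_n,\theta_0-\theta_*\rangle\le R\|G_n\|=R\Big(\sum_{t=1}^n\|g_t\|^2\Big)^{1/2}. \tag{9}$$

So $S\le2e_0\sqrt\kappa$, and Eq. (7) gives

$$e_n/e_0\le(8/\gamma)\,\kappa^{\rho/(1+\rho)}/n . \tag{10}$$

This proves the first claim of Theorem 3.

*Step 5: Without strong convexity.* The same calculations give Eqs. (8) and (10) with $LR^2/(2e_0)$ in place of κ. Split the run into epochs of lengths $2^k$, $k\ge1$. Let $E_k$ be the gap after epoch $k$, with $E_0=e_0$.

Put $a_k=2^{kq}E_k/(LR^2)$, where $q=1/\rho$ for Eq. (8) and $q=1+1/\rho$ for Eq. (10). In both cases $a_k\le C_\rho a_{k-1}^{1/(1+\rho)}$. Since $a_0\le1/2$, the sequence is bounded in terms of ρ. Monotonicity of $e_t$ completes the proof. □

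#### A.2.3 Implementation by within-group solves

**Proposition A.1 (Logarithmic overhead).** *Let $B=2$, let μ and $L$ be known, and put $\kappa=L/\mu$. Line 3 of Algorithm 1 can be replaced by $O(\log(n\kappa))$ within-group minimizations and evaluations of $f$ and $\nabla f$, so that $e_n\le e_0/2$ whenever $n\ge32\kappa^{\rho/(1+\rho)}/\rho$.*

*Proof. Step 1: The inner problem.* Assume $g_0\ne0$ and put $\zeta=\|g_0\|/(8n\sqrt\kappa)$. Minimizing out the active group leaves an $L$-smooth, μ-strongly convex function of at most three variables. One within-group solve gives its value and gradient. Its minimizer is within $2R\le2\|g_0\|/\mu$ of the current point.

Run the ellipsoid method (bisection in one dimension), starting at the current point, and keep the best query. It reaches accuracy $\zeta^2/(2L)$ in $O(\log(n\kappa))$ queries. The resulting $\theta_t$ has zero gradient in the active group and is at least as good as a plain alternating step. The projection of $g_t$ onto the search directions has norm at most ζ.

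*Step 2: Error propagation.* Put $\tau=2R\zeta$, so that $n\tau\le e_0/2$. The inner products of $g_t$ with $\theta_t-\theta_{t-1}$ and $\theta_t-\theta_0$ are at most τ in absolute value. Thus Eq. (6) holds with $\Delta_t+\tau$ and $J_{t+1}+\tau$ in place of $\Delta_t$ and $J_{t+1}$. Likewise, Eq. (7) holds with $e_0+n\tau$ and $S+n\tau$.

Next, $\|G_t\|^2\le(\|G_{t-1}\|+\zeta)^2+\|g_t\|^2$. Induction gives $\|G_n\|\le\sqrt{2Le_0}+n\zeta$. Therefore

$$S+n\tau\le R\|G_n\|+2n\tau\le4e_0\sqrt\kappa,\qquad e_0+n\tau\le2e_0 .$$

The right side of Eq. (10) at most doubles. □

### A.3 Proof of Theorem 2

Fix $0<\beta<\gamma$. Choose $0<\eta<1-\beta$ so small that

$$\frac{1+2\eta}{1-\beta-\eta}\le\frac1{1-\gamma}=\frac{1+\rho}{1-\rho}. \tag{11}$$

In this section, constants $C$ and a sufficiently small constant $A\in(0,1)$ depend only on β and η. In particular, they do not depend on the dimension $n$. The symbols $d$ and $d^2$ denote first and second derivatives along an arbitrary fixed direction.

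#### A.3.1 Construction

**The link.** For $a,b>0$, let $M(a,b)=(a^{-\eta}+b^{-\eta})^{-\beta/\eta}$, extended continuously by zero to the axes. It increases in each argument, and $M\le\min(a,b)^\beta$.

Let $\xi=(da/a,\,db/b)$, and let $\mathbb E$ average its two entries with weights proportional to $(a^{-\eta},b^{-\eta})$. Differentiation gives

$$dM=\beta M\,\mathbb E\xi,\qquad -d^2M=\beta M\big[(1+\eta)\mathbb E\xi^2-(\beta+\eta)(\mathbb E\xi)^2\big].$$

The diagonal quadratic form $P=\beta M\,\mathbb E\xi^2$ therefore satisfies

$$(1-\beta)P\le-d^2M\le(1+\eta)P,\qquad(dM)^2\le MP. \tag{12}$$

Put $m=M(1,1)$. Let $c_0>0$ be the minimum of the two partial derivatives of $M$ on $[1/2,1]^2$.

**The chain.** Let $w\in[0,1]^n$, with odd coordinates in group 1 and even coordinates in group 2. Set $w_{-1}=w_0=1$. For $1\le j,k\le n$, define

$$M_k=M(w_{k-1},w_k),\qquad V_j=\sum_{k=j}^nM_k,\qquad s_j(w)=w_j+w_{j+2}+\cdots .$$

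Let $P_k$ be the form in Eq. (12) for $M_k$, and put $\varepsilon=A^{2/\beta}n^{1-1/\beta}/6$.

Each link of $V_j$ contains a coordinate appearing in $s_j$, and each such coordinate lies in at most two links. Jensen's inequality gives

$$V_j\le n^{1-\beta}(2s_j)^\beta=A^2\big(s_j/(3\varepsilon)\big)^\beta. \tag{13}$$

**Hiding the tail.** Fix smooth functions $\chi,\varphi:\mathbb R\to[0,1]$ as follows. The function χ equals 0 below 1/4 and 1 above 1/2. The function φ equals 1 below 1 and 0 above 2. Put $h(b)=\max(3-b,0)^3$ and $\sigma_j=\chi(w_{j-1})\chi(w_{j-2})$. Define

$$\Phi=\sum_{k=1}^nM_k-\sum_{j=1}^n\sigma_j\big[\varphi(s_j/\varepsilon)V_j+A\,h(s_j/\varepsilon)\big].$$

The $j$th correction is nonnegative and vanishes outside the closed set

$$E_j=\{w_{j-1}\ge\tfrac14,\ w_{j-2}\ge\tfrac14,\ s_j\le3\varepsilon\}.$$

These sets are disjoint. Indeed, if $j<j'$, one of $w_{j'-1},w_{j'-2}$ appears in $s_j$. So $s_j\ge1/4>3\varepsilon$ on $E_{j'}$.

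**Smoothing.** We use two Euclidean norms, indexed by $p\in\{1,2\}$:

$$\|u\|_{(1)}^2=n\sum_ku_k^2,\qquad\|u\|_{(2)}^2=\sum_ks_k(u)^2 .$$

In both norms the groups are orthogonal, and $|s_j(u)|\le\|u\|_{(p)}$. Each becomes the standard norm after a linear change of variables within the groups.

Let $r(w)=\frac12An^{-p}\|w\|_{(p)}^2$. On the cube, $r$ is strictly increasing in each coordinate, with partial derivatives at most $A$. The hard instances are

$$f_p(\theta)=\min_{w\in[0,1]^n}\Big\{-\Phi(w)+r(w)+\frac{\|\theta-w\|^2_{(p)}}{2\varepsilon^2}\Big\}. \tag{14}$$

Gradients and condition numbers of $f_p$ refer to $\|\cdot\|_{(p)}$.

#### A.3.2 Coupling and conditioning

**Lemma A.3 (Admissibility).** *For sufficiently small $A$, we have $f_p\in\mathcal F(\rho,\kappa_n)$, where*

$$\kappa_n=1+\frac{n^p}{A\varepsilon^2}=O(n^{p+2/\beta-2}).$$

*Proof. Step 1: Main terms.* We show that at each point of the open cube there is a block-diagonal form $\mathcal D\ge0$ with

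$$(1-\beta-\eta)\mathcal D\le-d^2\Phi\le(1+2\eta)\mathcal D. \tag{15}$$

Outside the sets $E_j$, take $\mathcal D=\sum_kP_k$ and use Eq. (12).

On $E_j$, write $\sigma=\sigma_j$, $V=V_j$, $b=s_j/\varepsilon$ and $\omega=1-\sigma\varphi(b)$. Locally,

$$\Phi=\sum_{k<j}M_k+\omega V-A\sigma h(b).$$

Take

$$\mathcal D=\sum_{k<j}P_k+\omega\sum_{k\ge j}P_k+A\sigma h''(b)(db)^2 .$$

This form is block diagonal because $b$ depends on one group only. By Eq. (12), $-d^2\Phi+\mathcal E$ lies between $(1-\beta)\mathcal D$ and $(1+\eta)\mathcal D$, where

$$\mathcal E=2\,d\omega\,dV+V\,d^2\omega-2Ah'\,d\sigma\,db-Ah\,d^2\sigma .$$

*Step 2: Error terms.* A nonnegative function $u$ with bounded Hessian on a Euclidean space satisfies $\|\nabla u\|^2\le2u\sup\|\nabla^2u\|$. We apply this to σ, $1-\sigma$ and $1-\varphi$.

For $j\ge2$, the form $P_{j-1}$ dominates a constant multiple of $(dw_{j-1})^2+(dw_{j-2})^2$ on $E_j$. For $j=1$, σ is constant. Hence

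$$(d\sigma)^2\le C\min(\sigma,1-\sigma)\,\mathcal D,\qquad|d^2\sigma|\le C\mathcal D,\qquad(\varphi')^2\le C(1-\varphi).$$

The derivatives of φ vanish for $b\ge2$. For $b\le2$ we have $h''\ge6$, so $\sigma(db)^2\le\mathcal D/(6A)$. Since $\omega\ge\max(1-\sigma,1-\varphi)$, the product rule gives

$$(d\omega)^2\le C\omega\,\mathcal D/A,\qquad|d^2\omega|\le C\mathcal D/A .$$

Eq. (13) gives $V\le A^2$ on $E_j$. Eq. (12) and Cauchy–Schwarz then give $\omega(dV)^2\le A^2\mathcal D$. Finally, $(h')^2\le Ch''$ and $h\le27$ on $[0,3]$.

The four terms of $\mathcal E$ are thus bounded in absolute value by $C\sqrt A\,\mathcal D$, $CA\mathcal D$, $C\sqrt A\,\mathcal D$ and $CA\mathcal D$, with $C$ independent of $A$. For small $A$ we get $|\mathcal E|\le\eta\mathcal D$, which proves Eq. (15).

*Step 3: The envelope.* By Eqs. (11) and (15) and Lemma A.1(ii), $-\Phi$ is convex with coupling at most ρ. Add the barrier $-\lambda\sum_k\log(w_k(1-w_k))$ to Eq. (14). By Lemma A.1(i) and (iii), the resulting minimum has coupling at most ρ. Since Φ is continuous on the closed cube, these minima converge pointwise to $f_p$ as $\lambda\downarrow0$. So $f_p$ has coupling at most ρ.

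The function $f_p$ is the Moreau envelope of an $An^{-p}$-strongly convex function. It is therefore $\varepsilon^{-2}$-smooth and $(n^p/A+\varepsilon^2)^{-1}$-strongly convex. □

#### A.3.3 One coordinate per step

Let $Z_t$ be the span of the first $t$ coordinate vectors, and let $v_t$ be their sum.

**Lemma A.4 (Trapping).** *Let $0\le t<n$, and call a coordinate active if its index has the parity of $t$. Let $\mathcal A$ be an affine set that contains $v_t$ and is invariant under changes of the active coordinates. Suppose the passive coordinates with index above $t$ vanish on $\mathcal A$.*

*Then the minimizer θ of $f_p$ on $\mathcal A$ agrees with $v_t$ in all active coordinates, and $f_p(\theta)\ge-tm$. If $p=2$, then also $\nabla f_2(\theta)\in Z_{t+1}$.*

*Proof.* Let $w$ attain Eq. (14) at θ. Put $j=t+1$, $x=\|\theta-w\|_{(p)}/\varepsilon$ and $u=\sum_{k=1}^t(1-w_k)$. Since $s_j(\theta)=0$, we have $s_j(w)\le\varepsilon x$.

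*Step 1: Localization.* The pair $(v_t,v_t)$ is feasible, so

$$f_p(\theta)\le-tm+27A+r(v_t).$$

Monotonicity and concavity give $M_k\le M(1,w_k)\le m-c_0(1-w_k)$. Eq. (13) gives $V_j\le A^2(1+x^2)$. Also $\Phi\le\sum_kM_k$ and $r(w)\ge r(v_t)-Au$. Combining these bounds,

$$(c_0-A)u+x^2/2\le27A+A^2(1+x^2).$$

For small $A$, this forces $u\le1/2$ and $x\le1$. Hence $w$ lies in

$$\Omega=\{w\in[0,1]^n:\ w_k\ge\tfrac12\text{ for }k\le t,\ \ s_j\le\varepsilon\}.$$

On Ω we have $\sigma_j=\varphi(s_j/\varepsilon)=1$, so the tail cancels exactly:

$$-\Phi+r=-\sum_{k\le t}M_k+A\,h(s_j/\varepsilon)+r. \tag{16}$$

In particular, $f_p(\theta)\ge-tm$.

*Step 2: Active coordinates.* The active parts of θ and $w$ agree, because the former is unconstrained and the groups are orthogonal. Changing both by the same amount preserves $\theta-w$ and keeps θ in $\mathcal A$.

On Ω, Eq. (16) strictly decreases in each $w_k$ with $k\le t$, since $c_0>A$. It strictly increases in each active $w_k$ with $k>t$. Optimality therefore forces the active coordinates to equal those of $v_t$.

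*Step 3: The gradient.* Let $p=2$. Move all the mass of $w_{j+2},w_{j+4},\dots$ to $w_j$. The new point lies in Ω, and Φ is unchanged. The sums $s_{j+2},s_{j+4},\dots$ become zero, as they are at θ. All other sums $s_k$ are unchanged.

If any mass moved, both $r(w)$ and $\|\theta-w\|_{(2)}$ would strictly decrease. Hence $w\in Z_{t+1}$, and $\nabla f_2(\theta)=(\theta-w)/\varepsilon^2\in Z_{t+1}$. □

*Proof of Theorem 2.* Run a displacement-only method on $f_1$, or any alternating span method on $f_2$.

*Step 1: Induction.* Lemma A.4 with $t=0$ and $\mathcal A=X_2$ identifies $\theta_0=0$ as the minimizer on $X_2$. Its conclusions therefore hold for $\theta_0$.

Suppose they hold up to step $t-1$, where $t<n$. All previous iterates lie in $Z_{t-1}$. When $p=2$, all previous gradients lie in $Z_t$. Thus $U_t\subset Z_t$. The coordinates that are passive at step $t$ were active at step $t-1$, so there $\theta_{t-1}$ agrees with $v_{t-1}$ and hence with $v_t$. The search set in Eq. (2) therefore satisfies the hypotheses of Lemma A.4. By induction, $f_p(\theta_t)\ge-tm$ for all $t<n$.

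*Step 2: The gap.* Taking $w=\theta$ in Eq. (14) gives $f_p(0)\le27A$ and $\min f_p\le f_p(v_n)\le-nm+An$. For $t\le n/4$ and $A<m/56$,

$$e_0-e_t\le27A+nm/4<3nm/4-An\le e_t .$$

So $e_t>e_0/2$.

*Step 3: The exponent.* Given a large κ, choose the largest $n$ with $\kappa_n\le\kappa$. Then $n\ge c\,\kappa^{1/(p+2/\beta-2)}$ for some $c>0$ independent of κ. As $\beta\uparrow\gamma$, the quantity $p+2/\beta-2$ tends to $p-1+1/\rho$. The exponent thus tends to ρ for $p=1$ and to ρ/(1+ρ) for $p=2$. Choosing β close enough to γ proves both parts. □

### A.4 Proof of Theorem 4

For general $B$, we replace d'Alembert's formula by integration against a weight. In this section, constants depend only on $B$, ρ and β.

**Lemma A.5 (Growth after a stall in $B$ groups).** *Let $\gamma<\beta<1$. Let $F:\mathbb R^B\to\mathbb R$ be concave and bounded above, with $F(0)=0$, and let $-F$ have coupling at most ρ. Suppose that $\Delta,J\ge0$ and*

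$$F(s)\le\Delta+J\max_{j\ne i}s_j\qquad\text{for all }s\ge0\text{ and all }i. \tag{17}$$

*Then $F(1,\dots,1)\le C\varepsilon^{-\beta}(\Delta+\varepsilon J)$ for every $0<\varepsilon\le1$.*

*Proof. Step 1: Monotone envelope.* On the open positive orthant, put $\widetilde F(s)=\max_{0\le s'\le s}F(s')$. This function is concave, bounded, nonnegative and nondecreasing. It dominates $F$ and satisfies Eq. (17).

Moreover, $-\widetilde F$ has coupling at most ρ. For smooth $F$, apply Lemma A.1(iii) to $-F(s')-\lambda\sum_i\log(s_i'(s_i-s_i'))$ and let $\lambda\downarrow0$. The general case follows by mollification.

Apply Eq. (1) in the direction $s$, and substitute $s_i=\varepsilon e^{u_i}$. This gives $\mathcal L\widetilde F\le0$ in distributions, where

$$\mathcal L=\Big(\sum_i\partial_{u_i}\Big)^2-\rho\sum_i\partial_{u_i}-(1-\rho)\sum_i\partial_{u_i}^2 .$$

*Step 2: The weight.* Fix $\gamma<\beta'<\beta$. For small $\eta>0$, set

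$$Z=\sum_{i<j}e^{\eta(u_i+u_j)},\qquad\phi=\frac{\beta'}{2\eta}\log(1+Z)+\eta\sum_i\sqrt{1+u_i^2},\qquad\psi=e^{-\phi}.$$

Let $a$ be the gradient of the first term of $\phi$, and put $x=\beta'Z/(1+Z)$. Then $\sum_ia_i=x$ and $0\le a_i\le x/2$, so $\sum_ia_i^2\le x^2/2$. Uniformly in $u$, we have $\nabla\phi=a+O(\eta)$ and $\nabla^2\phi=O(\eta)$. The adjoint operator therefore satisfies

$$\frac{\mathcal L^*\psi}{\psi}=x^2-\rho x-(1-\rho)\sum_ia_i^2+O(\eta)\ \ge\ \frac{1+\rho}{2}\,x(x-\gamma)-O(\eta).$$

Fix η so small that $\beta'+B\eta\le\beta$ and $\mathcal L^*\psi\ge c\psi$ on $\{Z\ge1/\eta\}$ for some $c>0$. Everywhere, $|\mathcal L^*\psi|\le C\psi$.

*Step 3: Integration.* The function $\widetilde F$ is bounded, and ψ decays exponentially together with its first two derivatives. Hence $\int\widetilde F\,\mathcal L^*\psi\,du\le0$. Since $\widetilde F\ge0$, it follows that

$$\int\widetilde F\psi\,du\le C\int_{Z<1/\eta}\widetilde F\psi\,du .$$

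On $\{Z<1/\eta\}$, every sum $u_i+u_j$ with $i\ne j$ is bounded above. The second largest $s_i$ is then at most $C\varepsilon$. By Eq. (17), the right side is at most $C(\Delta+\varepsilon J)$.

On the unit cube where every $u_i-\log(1/\varepsilon)$ lies in $[0,1]$, we have $\widetilde F\ge F(1,\dots,1)$ and $\psi\ge\varepsilon^\beta/C$. Restricting the left side to this cube proves the lemma. □

*Proof of Theorem 4.* Fix $\gamma<\beta<1$.

*Step 1: Greedy block minimization.* Let θ have gap $e>0$, and let $\Delta>0$ be the largest decrease from one within-group minimization. By (S1), $\|\nabla f(\theta)\|^2\le2BL\Delta$. By (S2), the gradient after minimizing over any group $i$ has norm at most $C\sqrt{L\Delta}$. That gradient vanishes on group $i$.

The corresponding $B$ tangent planes show that $F_\theta$ satisfies Eq. (17) with $J=C\sqrt{\kappa\Delta e}\ge\Delta$. Lemma A.5 with $\varepsilon=\Delta/J$ gives $e\le C\Delta^{1-\beta}(\kappa\Delta e)^{\beta/2}$. Equivalently,

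$$\Delta\ge e\,\kappa^{-\beta/(2-\beta)}/C .$$

The exponent $\beta/(2-\beta)$ tends to ρ as $\beta\downarrow\gamma$, which proves the first claim.

*Step 2: Group-wise slopes.* For any iterate, put $v=\theta_t-\theta_*$. If $f$ is $C^2$, then $g_t=\bar Hv$, where the averaged Hessian $\bar H$ on the segment satisfies Eq. (1). Thus

$$\langle v^j,\bar Hv\rangle^2\le\bar H[v^j]\,\bar H[v]\le\bar H[v]^2/(1-\rho).$$

Applying this to gradient differences of mollifications of $f$ gives, in general,

$$|\langle g_t^j,\theta_t-\theta_*\rangle|\le J_t/\sqrt{1-\rho}. \tag{18}$$

*Step 3: One sweep of Algorithm 1.* Consider the steps $t=b+i$ for $1\le i\le B$, and put $\Delta=e_b-e_{b+B}$. The choice of search directions gives $g_t^i=0$ and $g_t^j\perp(\theta_t-\theta_b)^j$ for every $j$. By Eq. (18), the tangent planes at these $B$ iterates show that $F_{\theta_b}$ satisfies Eq. (17) with

$$J=\frac{B}{\sqrt{1-\rho}}\sum_{t=b+1}^{b+B}J_t\ \ge\ e_{b+B}.$$

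The three cases used for Eq. (6), now with Lemma A.5, give $e_{b+B}\le C\Delta^{1-\beta}J^\beta$.

By (S2), consecutive gradients in the sweep differ by at most $\sqrt{2L\Delta}$. Each group's gradient vanishes at some step of the sweep. Hence $\|g_t\|^2\le CL\Delta$ throughout it.

*Step 4: One epoch.* Summing over sweeps gives $\sum_{t=1}^n\|g_t\|^2\le CLe_0$. Eq. (9) holds for every $B$, so $\sum_{t=1}^nJ_t\le Ce_0\sqrt\kappa$. Hölder's inequality over the $n/B$ sweeps then yields

$$n\,e_n\le Ce_0^{1-\beta}\big(e_0\sqrt\kappa\big)^\beta=Ce_0\,\kappa^{\beta/2}.$$

The exponent $\beta/2$ tends to ρ/(1+ρ) as $\beta\downarrow\gamma$, which proves the second claim. □
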